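# SPLINES OF LARGE ORDER AND THE MINIMAX INTEGRATED MEAN SQUARE ERROR FOR AN ANALYTIC RESPONSE

Claude

*Autonomous unpublished manuscript*

Let $g$ be analytic and bounded in a symmetric Jordan domain $G\supset[-1,1]$, and let it be observed $n$ times with normal errors. Over all estimators and sequential designs, the minimax integrated mean square error (IMSE) is asymptotic to $C(G)\sigma^2n^{-1}\log n$, with $C(G)$ explicit. Call $G$ regular if its conformal map from a Bernstein ellipse continues univalently to the ellipse of 40 times the modulus. We show that (i) for regular $G$ an ordinary least squares spline attains the constant $C(G)$, with order and number of knots both proportional to $\log n$; (ii) for every $G$ other than a Bernstein ellipse, least squares splines have asymptotically smaller maximum IMSE than least squares polynomials; (iii) if $\sigma$ is known, one two-stage procedure achieves (i) and (ii) without knowledge of $G$. The main step is that, for regular $G$, splines with explicit knots attain the geometric rate of the Kolmogorov widths. For certain discs no splines attain that rate.

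## 1. Introduction

A response $g$ on $I=[-1,1]$ is to be estimated from

$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent $N(0,\sigma^2)$. The experimenter selects the $x_i$, and their empirical distribution $\mu_n$ is the design. The design is sequential if $x_i$ may depend on the earlier observations. Given a continuous, strictly positive density $f$, an estimate $\hat g$ is judged by

$$\mathrm{IMSE}=E\int_I(\hat g-g)^2f\,dx=V+B,\tag{1.1}$$

the sum of the integrated variance and the integrated squared bias. For the least squares estimator (LSE) in a linear space $S$, under a fixed design,

$$V=(\sigma^2/n)\operatorname{tr}M^{-1}(\mu_n)M(f),\tag{1.2}$$

where $M(\cdot)$ is the Gram matrix of a basis of $S$.

Agarwal and Studden (1980) took for $S$ the splines of order $d$ with $k$ knots, on the grounds that splines follow local behavior better than polynomials. They found the asymptotic IMSE for fixed $d$ and minimized it over the design, the number of knots and their positions. They left the choice of $d$ open, and proposed, without a proof, a sequential method for learning the other three quantities. This leads to four questions. Which order should be used? Is the spline then really better than the best polynomial fit? Can any other method improve on it? Can everything be chosen from the data?

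We study these questions for analytic responses, where every order is available and none is singled out by the assumptions. The test function of Agarwal and Studden is of this kind. The useful orders turn out to be comparable with the number of knots, a range covered neither by their theory nor by that of polynomial regression. For the regular domains of analyticity defined in Section 2, a least squares spline in this range is asymptotically minimax, constant included, among all estimators and sequential designs. For an arbitrary symmetric Jordan domain it improves on least squares polynomials, unless the domain is an ellipse with foci $\pm1$. We do not determine the best spline constant for domains that are not regular.

Exact minimax constants are known for functions analytic in a strip; see Pinsker (1980) and Golubev, Levit and Tsybakov (1996). For an interval, Ibragimov (2001) gives orders of magnitude, and Zhu (2021) gives rates when the smoothness grows with $n$. Designs for polynomials of large degree were studied by Kiefer and Studden (1976). The geometric rate of the widths of analytic classes is due to Erokhin (1968); see also Fisher and Micchelli (1980). It is attained by polynomials in a conformally transformed variable, a device used for quadrature by Hale and Trefethen (2008).

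Splines are known to be optimal for Sobolev classes (Melkman and Micchelli (1978)); see Sande, Manni and Speleers (2019) and Yang and Zhang (2026) for later work. Piecewise polynomials of high degree converge geometrically for analytic functions (see, for example, Huybrechs (2026)). To our knowledge it has not been shown before that splines attain the optimal geometric rate on an interval in cases where polynomials do not.

Section 2 constructs the splines and states their approximation properties. Section 3 treats the IMSE, Section 4 the two-stage procedure, and Section 5 an example. All theorems are proved in Section 6.

Two ideas in the construction come from elsewhere. The equation for the knots is the one that governs zeros under repeated differentiation (Steinerberger (1989), Shlyakhtenko and Tao (2022)). The contour integral in Lemma 6.3 is modeled on the formula of Meinardus (1974) for $B$-splines.

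## 2. Domains and splines of large order

A *domain* will always be a Jordan domain $G\supset I$ symmetric about the real axis. Let $\mathcal A(G,L)$ be the class of functions analytic in $G$, real on $I$ and bounded in modulus by $L$. For a linear space $S$ put

$$e(S,G)=\sup_{g\in\mathcal A(G,1)}\operatorname{dist}(g,S),$$

where the distance is in the uniform norm on $I$.

The Bernstein ellipse of modulus $a$ is $\mathcal E_a=\{\cosh v:|\operatorname{Re}v|<a\}$. By the Riemann mapping theorem, each domain has a unique modulus $a$ and conformal map $\psi:\mathcal E_a\to G$ such that $\psi$ is real on $I$ and $\psi(\pm1)=\pm1$. Write

$$Z(v)=\psi(\cosh v),\qquad v=s+iu.$$

Let $\rho$ be the density of $\psi(\cos u)$ when $u$ is uniform on $(0,\pi)$. For an ellipse this is the arcsine density $\omega(x)=\pi^{-1}(1-x^2)^{-1/2}$.

As a function of $Z$, the ratio $s/a$ is harmonic in $G\setminus I$. It equals 0 on $I$ and 1 on $\partial G$, and its normal derivative on $I$ is $\pi\rho/a$. By the maximum principle, $\rho/a$ decreases as the domain grows. In particular, if $\mathcal E_{a_0}$ is the largest Bernstein ellipse in $G$, then

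$$\rho/a\le\omega/a_0.\tag{2.1}$$

We call $G$ **regular** if $\psi$ has a univalent continuation to $\mathcal E_{40a}$. Every domain contains the regular domain $\psi(\mathcal E_{a/40})$. Also, every analytic map $\psi$ of $I$ onto itself with $\psi'>0$ gives regular domains $\psi(\mathcal E_a)$ for all small $a$. The thickness of a regular domain can therefore vary along $I$ by an arbitrarily large factor.

Let $G$ be regular and put $\theta=\tanh(3a/2)$. We shall see that for each $u\in(0,\pi)$ there is exactly one $s\in(0,2a]$ at which $Z(v)-\theta Z'(v)$ is real. At this point set

$$t=Z(v)-\theta Z'(v),\qquad p(t)=\frac1\pi\operatorname{Im}\frac{-1}{Z'(v)}.\tag{2.2}$$

As $u$ varies, $t$ runs once through an interval $(t_-,t_+)$ with $-1<t_-<t_+<1$. Put $p=0$ elsewhere. The function $p$ is continuous and nonnegative, with integral $1-\theta$ (Lemma 6.2). For an ellipse,

$$p(t)=\frac{(1-\theta^2-t^2)_+^{1/2}}{\pi(1-t^2)}.$$

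For large $N$ define the order, the number of knots and the knots by

$$d=\lceil\theta N\rceil+2,\qquad k=N-d,\qquad\int_{-1}^{\xi_i}p(t)\,dt=\frac{(1-\theta)i}{k+1}.\tag{2.3}$$

Let $S_N$ be spanned by the polynomials of degree less than $d$ and the functions $(x-\xi_i)_+^{d-1}$, $1\le i\le k$. Its dimension is $N$.

**THEOREM 2.1.** *If $G$ is regular, then $e(S_N,G)^{1/N}\to e^{-a}$. No sequence of $N$-dimensional spaces gives a smaller lower limit.*

The next theorem shows that neither $d$ nor $k$ can be negligible if the polynomial rate $e^{-a_0}$ is to be improved. It also shows that Theorem 2.1 needs some condition on $G$.

**THEOREM 2.2.** *Let $G$ be a domain, and let $S$ run through spline spaces of order $d$ with $k$ arbitrary knots, where $N=k+d\to\infty$.*

(A) *If $d/N\to0$, then $e(S,G)^{1/N}\to1$.*

(B) *If $k/N\to0$, then $\liminf e(S,G)^{1/N}\ge e^{-a_0}$.*

(C) *If $G=\{|z-R|<2R\}$ and $R$ is large enough, then $\liminf e(S,G)^{1/N}>e^{-a}$ for every choice of orders and knots.*

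## 3. Asymptotic minimax value of the IMSE

We write $\approx$ between sequences whose ratio has limit one. The numbers $L$ and $\sigma$ are fixed, and "maximum IMSE" means the supremum over $\mathcal A(G,L)$. Put

$$C(G)=\frac1{2a}\left(\int_I\sqrt{f\rho}\,dx\right)^2.\tag{3.1}$$

The first result supplies the standard of comparison.

**THEOREM 3.1.** *For every domain $G$, the infimum of the maximum IMSE over all sequential designs and all estimators is $\approx C(G)\sigma^2n^{-1}\log n$.*

Call a density $h$ *admissible* if it is bounded away from zero and $h/\omega$ extends continuously to $I$. Let $H$ and $H_n$ be the distribution functions of $h$ and $\mu_n$. We use fixed designs satisfying

$$\sup_x|H_n(x)-H(x)|=O(n^{-1/2}),\tag{3.2}$$

such as the quantiles of $h$.

**THEOREM 3.2.** *Let $G$ be regular, let $h$ be admissible and assume* (3.2). *Let $N$ be the least integer with $N\ge(\log n)/(2a)$ and $e(S_N,G)\le n^{-1/2}$. Then $N\approx(\log n)/(2a)$, and the LSE in $S_N$ satisfies*

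(A) $V\approx(N\sigma^2/n)\int_I(f/h)\rho\,dx$,

(B) $B=O(1/n)$ *uniformly on $\mathcal A(G,L)$.*

*In particular, it attains the minimax value of Theorem 3.1 when*

$$h=\sqrt{f\rho}\Big/\int_I\sqrt{f\rho}\,dx.\tag{3.3}$$

For a general domain, let $C^*(G)$ be the infimum of $C(G')$ over the regular domains $G'\subset G$. The monotonicity of $\rho/a$ and the choice $G'=\psi(\mathcal E_{a/40})$ give

$$C(G)\le C^*(G)\le40\,C(G),\qquad C^*(G)=C(G)\ \text{ for regular }G.\tag{3.4}$$

**THEOREM 3.3.** *Let $G$ be a domain. Consider least squares fits whose space and design are nonrandom but may depend on $G$, $L$, $\sigma$, $f$ and $n$.*

(A) *For polynomials, the smallest maximum IMSE over all degrees and designs is $\approx C(\mathcal E_{a_0})\sigma^2n^{-1}\log n$.*

(B) *For splines it is at most $(C^*(G)+o(1))\sigma^2n^{-1}\log n$. Moreover $C^*(G)<C(\mathcal E_{a_0})$ unless $G=\mathcal E_{a_0}$.*

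Thus least squares polynomials are asymptotically minimax exactly for Bernstein ellipses, and splines do better in every other case.

**REMARK 3.1.** For fixed order, Agarwal and Studden obtained the formula in Theorem 3.2(A) with the knot density in place of $\rho$, and the corresponding square root design. Here the two densities differ. The knots avoid the ends of the interval, while $\rho$ and the optimal design are unbounded there.

**REMARK 3.2.** The order is $d\approx(2a)^{-1}\tanh(3a/2)\log n$, which is close to $\frac34\log n$ for a thin domain. The numbers $3/2$ and $40$ have not been optimized. The proof of Theorem 2.1 uses only the continuation of $\psi$ slightly past $\mathcal E_{2a}$ and the inequalities of Lemma 6.1, which can be checked directly for a given map. Parts (A) and (B) of Theorem 3.2 need only uncorrelated errors with mean zero and variance $\sigma^2$.

## 4. Asymptotic value of the IMSE for a two-stage procedure

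Suppose now that $G$ and $L$ are unknown and $\sigma$ is known. Let $G_1,G_2,\dots$ list the regular domains for which $a$ is rational and $\psi$ is a polynomial with rational coefficients. Fix $J$, and let $G_0$ be a Bernstein ellipse contained in $G_1,\dots,G_J$. Let $S^{(i)}$ and $h_i$ be the space and the optimal design density that Theorem 3.2 assigns to $G_i$.

*First stage.* Observe a vector $y$ of $n_0=\lceil n(\log n)^{-1/8}\rceil$ responses at the quantiles of $\omega$. In $\mathbb R^{n_0}$, let $P_i$ be the orthogonal projection on the values of $S^{(i)}$, and $P$ the projection on those of $S^{(1)}+\dots+S^{(J)}$. Accept $i\in\{1,\dots,J\}$ if

$$\sigma^{-2}|(P-P_i)y|^2\le\operatorname{rank}(P-P_i)+(\log n)^{3/4}.\tag{4.1}$$

Select an accepted $i$ with the smallest $C(G_i)$. If none is accepted, select $i=0$.

*Second stage.* Take the remaining observations at the quantiles of $h_i$, and compute from them the LSE in $S^{(i)}$.

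The selection is a lack of fit test used in the manner of Lepski (1991). It determines the order, the number of knots, their positions and the design together.

**THEOREM 4.1.** *There is a sequence $J=J_n\to\infty$, depending only on $f$ and $\sigma$, such that for every domain $G$ and every $L$ the maximum IMSE of this procedure is at most*

$$(C^*(G)+o(1))\,\sigma^2n^{-1}\log n.$$

*Hence it is asymptotically minimax for all regular domains simultaneously. For every domain other than a Bernstein ellipse it improves on the polynomial fits of Theorem 3.3.*

## 5. An example

Take $f=1/2$ and let $G$ consist of the points at distance less than $r$ from $I$. After transfer to $I$, the test function of Agarwal and Studden has poles at $-0.7\pm0.1i$ and $0.2\pm0.12i$. It is therefore analytic and bounded in $G$ when $r<0.1$.

The harmonic function $s/a$ dominates $|\operatorname{Im}z|/r$ on $G$. Hence $\pi\rho/a\ge1/r$, and $C(G)\ge1/(\pi r)$.

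For an upper bound we use the maps of Hale and Trefethen (2008). Let $\psi_1$ be a Taylor polynomial of $\arcsin$, scaled so that $\psi_1(1)=1$. Given $\delta>0$, a high enough degree gives $\psi_1'(\cos u)\sin u\le2/\pi+\delta$. For small $r$, the domain $\psi_1(\mathcal E_{a_1})$ with $a_1=r/(2/\pi+2\delta)$ is then regular and lies in $G$. The integral in (3.1) is at most one, so

$$C^*(G)\approx C(G)\approx\frac1{\pi r}\qquad\text{as }r\to0.$$

For polynomials, $\sinh a_0=r$ and $(\int\sqrt{f\omega})^2=0.913\ldots$, so $C(\mathcal E_{a_0})/C(G)\to1.435\ldots$. In this limit splines lose nothing, while the best polynomial fit with its best design has a maximum IMSE about 44 percent above the minimax value.

The loss can be much larger when the domain has a narrow waist. Let $\psi(\eta)=\sinh(c\eta)/\sinh c$. Then $G=\psi(\mathcal E_a)$ is regular if $\sinh(40a)\le\pi/(2c)$. Inequality (2.1) at $x=0$ gives

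$$C(\mathcal E_{a_0})/C(G)\ge0.91\,c^{-1}\sinh c.$$

So splines can be exactly minimax while polynomials lose an arbitrarily large factor.

## 6. Proofs of theorems

The letters $c$ and $K$ denote positive constants independent of $n$ and $N$. Let $g_j=T_j\circ\psi^{-1}$, where $T_j$ is the Chebyshev polynomial, so that $g_j(Z(v))=\cosh jv$. The functions $1,\sqrt2g_1,\sqrt2g_2,\dots$ are orthonormal in $L_2(\rho)$. Let $\mathcal R_N$ be the span of the first $N$. Bernstein's estimate of Chebyshev coefficients, applied to $g\circ\psi$, gives

$$g=\sum_{j\ge0}c_jg_j,\qquad|c_j|\le2Le^{-ja}\qquad\text{for }g\in\mathcal A(G,L).\tag{6.1}$$

**PROOF OF THEOREM 2.1.** We need three lemmas. Put $b=2a$, $Z=X+iY$ and $\lambda=Y_s/Y$, where subscripts denote partial derivatives. Recall that $X_s=Y_u$ and $X_u=-Y_s$.

**LEMMA 6.1.** *For $0<s\le b$ the function $\lambda$ extends analytically to $0\le u\le\pi$, and*

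$$\lambda>0,\qquad\lambda_s<0,\qquad\lambda(b,u)<1/\theta<\lambda(a,u).\tag{6.2}$$

*For $0<u<\pi$ we also have $Y>0$ and*

$$\lambda\lambda_s+\lambda_uY_u/Y<0.\tag{6.3}$$

**PROOF.** Let $A=40a$. By univalence,

$$\Gamma(v,v')=\log\frac{\psi(\cosh v)-\psi(\cosh v')}{\cosh v-\cosh v'}$$

is analytic for $|\operatorname{Re}v|,|\operatorname{Re}v'|<A$. We take the branch that is real when $v'=\bar v$.

Fix $\eta\in\mathcal E_A$ and $r<\operatorname{dist}(\eta,\partial\mathcal E_A)$. Koebe's quarter theorem gives $|\psi(\eta')-\psi(\eta)|\ge r|\psi'(\eta)|/4$ when $|\eta'-\eta|\ge r$. For these $\eta'$, and then for all $\eta'\in\mathcal E_A$ by the maximum principle,

$$\left|\frac{\psi'(\eta)}{\psi(\eta)-\psi(\eta')}-\frac1{\eta-\eta'}\right|\le\frac5r.$$

Points of $\partial\mathcal E_A$ have the form $\cosh w$ with $\operatorname{Re}w=A$, and

$$\frac{\sinh v}{\cosh w-\cosh v}=\frac1{e^{w-v}-1}-\frac1{e^{w+v}-1}.$$

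Consequently $|\Gamma_v|\le10/(e^{A-|\operatorname{Re}v|}-1)$, and likewise for $\Gamma_{v'}$.

Put $F(s,u)=\Gamma(s+iu,s-iu)$. Then

$$Y=e^F\sinh s\sin u,\qquad\lambda=\coth s+F_s,\qquad Y_u/Y=\cot u+F_u.$$

Let $R=9.5b$, so that $A=b+2R$. Start from a real point with $0\le s\le b$, and let one of $s,u$ move in a complex disc of radius $R$. On that disc

$$|F_s|,\ |F_u|\le\frac{20}{e^R-1}\le\frac{20}Re^{-R/2}.$$

Write $\kappa=\sinh b\le be^b$. Cauchy's estimates give, at the real point,

$$|F_u|\le\frac{2.11}\kappa,\qquad|F_{ss}|,\ |F_{su}|\le\frac{0.222}{\kappa^2},\qquad|F_{suu}|\le\frac{0.047}{\kappa^3}.$$

Since $F$ is even in $s$, we have $|F_s|\le0.222s/\kappa^2$. Hence $\lambda\ge0.778/\kappa$ and $\lambda_s\le-0.778/\kappa^2$. The number $1/\theta=\coth(3a/2)$ differs from each of $\coth a$ and $\coth b$ by at least $a/(2\kappa^2)$, which exceeds $|F_s|$. This proves (6.2).

Since $F$ is even and $2\pi$-periodic in $u$, the derivative $F_{su}$ vanishes at $u=0$ and $u=\pi$. Therefore $|F_{su}\cot u|\le0.047/\kappa^3$. The left side of (6.3) is thus at most

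$$\kappa^{-3}\{-0.778^2+0.047+0.222\cdot2.11\}<0.\qquad\square$$

By (6.2), the equation $\lambda=1/\theta$ defines an analytic curve $s=s_0(u)\in(a,b)$. Put

$$\chi=Z-\theta Z',\qquad\Omega=\{s+iu:0<u<\pi,\ 0<s<s_0(u)\}.$$

Since $\operatorname{Im}\chi=Y(1-\theta\lambda)$, this curve is the one used in (2.2).

In the plane of $z=x+iy$ consider the lens

$$D=\{|x|<1,\ |y|<\theta/(\pi\rho(x))\}.$$

Let $\beta$ be the measure with density $\theta/(2\pi y^2)$ on the part of the strip $|x|<1$ outside $D$. Integration in $y$ shows that $\beta$ is a probability measure with $x$-marginal $\rho$, and that $\int\big|\log|y|\big|\,d\beta<\infty$. For a measure $\nu$ write $\Lambda_\nu(z)=\int\log|z-z'|\,d\nu(z')$, and put $\langle z\rangle=(1+|z|^2)^{1/2}$.

**LEMMA 6.2.** *The function $p$ has the properties stated after* (2.2), *and $\Lambda_\beta-\log\langle z\rangle$ is continuous on the Riemann sphere. The function*

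$$U(z)=\theta\log|z^2-1|+\Lambda_p(z)-\Lambda_\beta(z)\tag{6.4}$$

*satisfies $U(z)\ge\theta\log|y|$ everywhere. For each $t\in(-1,1)$ there is an $s\in(a,b)$ such that*

$$U(t)\le\theta\log\operatorname{dist}(t,\partial\psi(\mathcal E_s))-s.\tag{6.5}$$

**PROOF.** We first follow $\chi$ around $\partial\Omega$.

- On $s=0$ we have $\chi=x-i\theta/(\pi\rho(x))$ with $x=\psi(\cos u)$. This is the lower boundary of $D$.
- On $u=0$ and $u=\pi$ the function $\chi$ is real, with $\chi_s=Y_u(1-\theta\lambda)$. As $s$ rises to $s_0$, it decreases from $1$ to a value $t_+$ on the first side, and increases from $-1$ to a value $t_-$ on the second.
- On $s=s_0(u)$ it has a real value $t(u)$, and $t'(u)=(s_0'+i)\chi'$. There $\operatorname{Im}\chi'=-\theta Y\lambda_s>0$ for $0<u<\pi$, so $t'(u)<0$.

Thus $-1<t_-<t_+<1$, and $\chi$ maps $\partial\Omega$ one-to-one onto the boundary of the lower half of $D$. By the argument principle it maps $\Omega$ conformally onto that half.

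We now construct a function $U$ and then verify (6.4). On the closed lower half of $D$, apart from $\pm1$, set

$$U(\chi(v))=\theta\log|\theta Z'(v)|-s.\tag{6.6}$$

Extend it by $U(\bar z)=U(z)$, and put $U=\theta\log\operatorname{dist}(z,I)$ outside $\bar D$. Differentiation of (6.6) gives

$$U_x-iU_y=-1/Z'(v).\tag{6.7}$$

On the lower boundary of $D$ we have $s=0$ and $\theta Z'=i|y|$. Hence $U$ and its gradient agree there with $\theta\log|y|$ and its gradient. So $U$ is $C^1$ off $I$, and its Laplacian off $I$ is $-2\pi\beta$. By (6.7), $U_y$ jumps by $2\pi p$ across $(-1,1)$. On $(t_-,t_+)$ we have $p=Y_s/(\pi|Z'|^2)$, which is positive and tends to zero at $t_\pm$.

Next, $U(z)-\theta\log|z-1|\to0$ as $z\to1$. Inside $D$ this follows from $Z-1=O(v^2)$ and $Z'\approx\psi'(1)v$. Outside $D$ it follows because $|y|\ge c(1-x)^{1/2}$ there when $x<1$. The same holds at $-1$.

Since the marginal of $\beta$ is $\rho\le K\omega$, we have $-K\le\Lambda_\beta(z)\le\log\langle z\rangle+K$. The difference of the two sides of (6.4) is therefore harmonic off $\pm1$, bounded near these points and $O(\log|z|)$ at infinity. It is thus constant. Letting $z\to+\infty$ along the real axis shows that $\int p=1-\theta$ and that the constant is zero. The continuity of $\Lambda_\beta-\log\langle z\rangle$ can now be read from (6.4).

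In the lower half of $D$ we have $|y|=\theta Y_s-Y\le\theta Y_s$. By (6.7),

$$\frac{\partial U}{\partial|y|}=\frac{Y_s}{|Z'|^2}\le\frac1{Y_s}\le\frac\theta{|y|}.$$

So $U-\theta\log|y|$ decreases, as $|y|$ grows, to its boundary value zero. This proves $U\ge\theta\log|y|$ in $D$. Outside $D$ the inequality is evident.

It remains to prove (6.5). The normal to $\partial\psi(\mathcal E_s)$ at $Z$ meets the real axis at $\tau(s,u)=X-Y_u/\lambda$. Using $Y_{uu}=-Y_{ss}=-(\lambda_s+\lambda^2)Y$ and (6.3), we find

$$\tau_u=\frac Y{\lambda^2}\left(\lambda\lambda_s+\lambda_u\frac{Y_u}Y\right)<0,\qquad\frac\partial{\partial u}\frac{|Z-t|^2}2=Y_s\,(t-\tau).$$

For fixed $s$, therefore, $|Z-t|$ is smallest where $\tau=t$, or at $u=0$ if $t\ge\tau(s,0)$.

If $t_-\le t\le t_+$, then $t=\chi(v)$ with $s=s_0(u)$. At this point $\tau=t$ and $|\theta Z'|=|Z-t|$, so (6.5) holds with equality.

If $t_+<t<1$, then $t=\chi(s_1)$ with $0<s_1<s_0(0)$, and $U(t)$ is the value at $s_1$ of $\theta\log(Z(s)-t)-s$. The derivative of this expression is $(t-\chi(s))/(Z(s)-t)$, which is nonnegative on $[s_1,s_0(0)]$. Since $t>t_+=\tau(s_0(0),0)$, we obtain (6.5) with $s=s_0(0)$. The case $t<t_-$ is symmetric. $\square$

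**LEMMA 6.3.** *Uniformly for $t\in(-1,1)$,*

$$\operatorname{dist}\big((\cdot-t)_+^{d-1},S_N\big)\le\exp\{NU(t)+o(N)\}.$$

**PROOF.** We first find monic polynomials $q$ of degree $N-4$ such that, uniformly,

$$|q(z)|\le\langle z\rangle^{-4}e^{N\Lambda_\beta(z)+o(N)}\ \text{ on }\mathbb C,\qquad|q(t)|\ge e^{N\Lambda_\beta(t)-o(N)}\ \text{ on }I.\tag{6.8}$$

Take as zeros the first $N-4$ terms of an independent sample from $\beta$. The functions $\log|t-z'|$, $t\in I$, have a $\beta$-integrable envelope, so the uniform strong law gives the second bound almost surely.

For the first bound, truncate the kernel $\log\{|z-z'|/(\langle z\rangle\langle z'\rangle)\}$ from below. The truncated kernel is continuous on the product of two spheres, so the uniform strong law applies to it. As the truncation is removed, its $\beta$-integral decreases to a continuous function by Lemma 6.2, and hence converges uniformly by Dini's theorem. Together with the strong law for $\log\langle z'\rangle$, this gives the first bound. Fix a sample for which both hold.

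Let $\Pi(z)=\prod_i(z-\xi_i)$. By (2.3) and the same truncation argument, $|\Pi|\le e^{N\Lambda_p+o(N)}$ on $I$. Outside any fixed neighborhood of $[t_-,t_+]$ we have, uniformly,

$$|\Pi(z)|=\langle z\rangle^{k-(1-\theta)N}e^{N\Lambda_p(z)+o(N)}.$$

Put $m=d-2=\lceil\theta N\rceil$ and

$$W(z)=(z^2-1)^m\,\Pi(z)/q(z).$$

By (6.4), $|W(t)|\le e^{NU(t)+o(N)}$ on $(-1,1)$. We claim that, off the real axis,

$$|y|^m/|W(z)|\le\langle z\rangle^{-2}e^{o(N)}.\tag{6.9}$$

Since $p$ is bounded, the knots are at least $c/N$ apart, and so $|\Pi(z)|\ge|y|K^{-N}$. Within a small distance $\delta$ of $[t_-,t_+]$, the left side of (6.9) is therefore at most $\delta^{m-1}K^N$. Fix $\delta$ so small that this tends to zero. At the remaining points use $|y|\langle z\rangle\le|z^2-1|$, $m\ge\theta N$ and $m+k=N-2$. They give

$$|y|^m/|W(z)|\le\langle z\rangle^{-2}\exp\{N(\theta\log|y|-U(z))+o(N)\},$$

and (6.9) follows from Lemma 6.2.

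We may assume that $t$ is not a knot. For $x\in(-1,1)$ different from $t$ and the knots, let

$$r_t(x)=\frac{W(t)}{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{(x-z)^{d-1}}{W(z)(z-t)}\,dz.$$

The integrand is rational and $O(|z|^{-2})$, so the integral is given by the residues to the left of the line. The pole at $t$ contributes $(x-t)_+^{d-1}$. Each knot contributes a constant multiple of $(x-\xi_i)_+^{d-1}$. The pole at $-1$ contributes a polynomial in $x$ of degree less than $d$. Hence $\operatorname{Re}r_t-(\cdot-t)_+^{d-1}\in S_N$.

On the line, $|x-z|=|y|\le|z-t|$. So (6.9) gives $|r_t(x)|\le|W(t)|e^{o(N)}$. $\square$

We now prove the theorem. Given $t$, take $s$ from (6.5) and let $r=\operatorname{dist}(t,\partial\psi(\mathcal E_s))$. This distance lies between two positive constants. Since $|g_j|\le e^{js}$ on $\psi(\mathcal E_s)$, Cauchy's estimate gives $|g_j^{(d)}(t)|\le d!\,e^{js}r^{-d}$. Also $e^{NU(t)}\le r^{\theta N}e^{-Ns}$.

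By Taylor's formula, $g_j$ differs from

$$\frac1{(d-1)!}\int_Ig_j^{(d)}(t)(x-t)_+^{d-1}\,dt$$

by a polynomial of degree less than $d$. Lemma 6.3 and the inequality $s>a$ now give

$$\operatorname{dist}(g_j,S_N)\le e^{-(N-j)a+o(N)}\qquad\text{uniformly for }0\le j\le N.\tag{6.10}$$

Insert this in (6.1), and use $|g_j|\le1$ on $I$ for $j>N$. We obtain $e(S_N,G)\le e^{-Na+o(N)}$.

Conversely, let $S$ be any $N$-dimensional space. Some $g\in\mathcal R_{N+1}$ of unit norm in $L_2(\rho)$ is orthogonal to $S$. Then $\operatorname{dist}(g,S)\ge1$, while $|g|\le(2N+2)^{1/2}e^{Na}$ on $G$. $\square$

**PROOF OF THEOREM 2.2.** We derive two lower bounds. Divide $I$ into $m$ equal intervals. One of them has at most $k/m$ interior knots. Some polynomial of degree at most $d+k/m$ has unit norm and is orthogonal to $S$ for the arcsine measure of that interval. Expand it in the Chebyshev polynomials of the interval and use $|T_j(\eta)|\le(1+2|\eta|)^j$. This gives

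$$-\log e(S,G)\le(d+k/m)\log(3m\operatorname{diam}G)+O(\log N).\tag{6.11}$$

Part (A) follows on dividing by $N$ and letting first $N$ and then $m$ tend to infinity.

Next let $|w-w^*|\le\delta$ be a disc in $0<|w|<1$ whose image under $z=(w+w^{-1})/2$ misses $\bar G$. Take equally spaced points $w_0,\dots,w_k$ on its boundary, with images $z_i$, and put $g(x)=\sum_ic_i/(z_i-x)$. The functionals

$$\ell_j(g)=\int_Ig(x)\sin\{(j+1)\arccos x\}\,dx,\qquad d\le j\le d+k,$$

vanish on polynomials of degree less than $d$. They therefore map $S$ onto a space of dimension at most $k$. Choose $(c_i)\ne0$ so that the vector $(\ell_j(g))$ is orthogonal to this space. The $L_2(dx)$ distance from $g$ to the complex span of $S$ is then at least $c\max_j|\ell_j(g)|/N$.

We have $\ell_j(g)=\pi\sum_ic_iw_i^{j+1}$. The Lagrange polynomials of the points $w_i$ are

$$\frac1{k+1}\sum_{l=0}^k\left(\frac{w-w^*}{w_i-w^*}\right)^l,$$

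and the moduli of the coefficients of each sum to at most $(2/\delta)^k$. Hence

$$\sup_G|g|\le KN(|w^*|-\delta)^{-d}(2/\delta)^k\max_j|\ell_j(g)|.$$

Passing to the real or imaginary part of $g$ on $I$, continued analytically, we get

$$-\log e(S,G)\le d\log\frac1{|w^*|-\delta}+k\log\frac2\delta+O(\log N).\tag{6.12}$$

This bound also holds with distances measured in $L_2(dx)$. A point of $\partial G\cap\partial\mathcal E_{a_0}$ is a limit of exterior points, so $|w^*|-\delta$ can be taken arbitrarily near $e^{-a_0}$. This proves (B).

For (C), the map $3Rz/(z+3R)$ takes $G$ onto the disc $|z|<3R/2$, and takes $I$ onto an interval that tends to $I$ as $R\to\infty$. Comparison with an inscribed ellipse gives $e^a\ge(3-o(1))R$.

If $k\le N/20$, use (6.12) with $w^*=-0.45/R$ and $\delta=0.025/R$. Its main terms are at most $N\log(2.36R)+k\log34\le N\log(2.9R)$. If $k>N/20$, use (6.11) with $m=2$. Its main term is at most $\frac{39}{40}N\log(24R)$, which is below $N\log(2.9R)$ for large $R$. $\square$

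**PROOF OF THEOREM 3.2.** The relation $N\approx(\log n)/(2a)$ follows from Theorem 2.1. For a subspace $S$ of $L_2(\rho)$, let $P_S$ be the orthogonal projection. Let $M_\phi$ be the operator $w\mapsto P_S(\phi w)$ on $S$, so that in an orthonormal basis $M(h)=M_{h/\rho}$. Denote the Hilbert–Schmidt norm by $\|\cdot\|_2$.

**LEMMA 6.4.** *Let $S=\mathcal R_N$, or let $G$ be regular and $S=S_N$. For continuous $\phi_1,\phi_2$,*

$$\operatorname{tr}M_{\phi_1}=N\int\phi_1\rho\,dx+o(N),\qquad\|M_{\phi_1}M_{\phi_2}-M_{\phi_1\phi_2}\|_2^2=o(N).\tag{6.13}$$

*For admissible $h$, $\operatorname{tr}M^{-1}(h)M(f)\approx N\int(f/h)\rho\,dx$.*

**PROOF.** Take first $S=\mathcal R_N$ and $\phi=\cos lu$. Then $\operatorname{tr}M_\phi=N\int\phi\rho+O(1)$, and the commutator $\phi P_S-P_S\phi$ has bounded rank and norm. By uniform approximation, every continuous $\phi$ satisfies the first relation in (6.13) and $\|\phi P_S-P_S\phi\|_2^2=o(N)$. The second relation follows.

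Both facts carry over to $S_N$, because (6.10) gives

$$\|P_{S_N}-P_{\mathcal R_N}\|_2^2\le2\sum_{j<N}\min\{1,e^{-2(N-j)a+o(N)}\}=o(N).$$

Now put $\phi_1=h/\rho$ and $\phi_2=f/\rho$, and let $\epsilon>0$. Since $\|M_{\phi_1+\epsilon}^{-1}\|\le1/\epsilon$, (6.13) yields

$$N^{-1}\operatorname{tr}M_{\phi_1+\epsilon}^{-1}M_{\phi_2}\to\int\frac{\phi_2}{\phi_1+\epsilon}\rho\,dx,$$

and the same with $1$ in place of $\phi_2$. Since $\phi_2\le K\phi_1$,

$$0\le\operatorname{tr}(M_{\phi_1}^{-1}-M_{\phi_1+\epsilon}^{-1})M_{\phi_2}\le K\epsilon\operatorname{tr}M_{\phi_1+\epsilon}^{-1}\approx KN\int\frac\epsilon{\phi_1+\epsilon}\rho\,dx.$$

The last integral tends to zero with $\epsilon$. $\square$

We now pass from $h$ to the discrete design. Let $w$ be a continuous piecewise polynomial of degree $O(\log n)$ whose pieces have length at least $c/\log n$. Markov's inequality on each piece gives

$$\|w\|_\infty+\|w'\|_\infty\le(\log n)^K\|w\|_{L_2(dx)}.$$

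Integration by parts and (3.2) then show, uniformly in $w$, that

$$\int w^2d\mu_n=(1+o(1))\int w^2h\,dx.\tag{6.14}$$

This applies to $S_N$. With (1.2) and Lemma 6.4 it proves (A).

Let $Q$ be the projection on $S_N$ in $L_2(\mu_n)$, so that the LSE has mean $Qg$. For any $w\in S_N$ we have $g-Qg=(g-w)-Q(g-w)$. Since $f\le Kh$, (6.14) gives

$$B\le2\int(g-w)^2f\,dx+K\int(g-w)^2d\mu_n.\tag{6.15}$$

Taking for $w$ a best uniform approximation proves (B). The density (3.3) is admissible, and for it the integral in (A) equals $2aC(G)$. $\square$

**PROOF OF THEOREM 3.1.** Relation (6.14) also holds on $\mathcal R_N$ when $N=O(\log n)$, by a change of variable in Markov's inequality. Take $N=\lceil(\log n)/(2a)\rceil$ and the design (3.3). By (6.1), the preceding proof applies to the LSE in $\mathcal R_N$ and gives the upper bound. The lower bound rests on the following lemma.

**LEMMA 6.5.** *In the orthonormal basis of $\mathcal R_N$, uniformly over all probability measures $\mu$ on $I$,*

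$$\operatorname{tr}\{M(\mu)+N^{-1}\mathrm{Id}\}^{-1}M(f)\ge(1-o(1))\,N\left(\int\sqrt{f\rho}\,dx\right)^2.$$

**PROOF.** Put $A=M(\mu)+N^{-1}\mathrm{Id}$ and $\phi=\sqrt{f/\rho}$. Let $w$ be continuous, with $0\le w\le1$ and $w=0$ near $\pm1$. Since $M(f)=M_{\phi^2}\ge M_\phi^2$, the Cauchy–Schwarz inequality and (6.13) give

$$\operatorname{tr}(A^{-1}M(f))\operatorname{tr}(AM_w^2)\ge(\operatorname{tr}M_\phi M_w)^2=N^2\left\{\left(\int w\sqrt{f\rho}\,dx\right)^2+o(1)\right\}.$$

The reproducing kernel of $\mathcal R_N$ is $\mathcal K(u,u')=1+2\sum_{0<j<N}\cos ju\cos ju'$. The formula for the Dirichlet kernel gives

$$\mathcal K(u,u)\le N+\frac1{\sin u},\qquad|\mathcal K(u,u')|\le\frac1{|\sin\frac12(u-u')|}.$$

Use the second bound for $u$ near $0$ or $\pi$, and the first elsewhere. It follows that $\|w\,\mathcal K(u,\cdot)\|^2_{L_2(\rho)}\le N+K$ for all $u$. Integrating with respect to $\mu$ gives $\operatorname{tr}(AM_w^2)\le N+K+1$. Finally let $w$ increase to one. $\square$

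Fix $\delta\in(0,1)$ and put $N=\lfloor(1-\delta)(\log n)/(2a)\rfloor$. Give the orthonormal coefficients of $g\in\mathcal R_N$ independent centered normal priors with variance $N\sigma^2/n$. A sequential design rule contributes to the likelihood only a factor free of $g$. The posterior is therefore normal with covariance

$$(\sigma^2/n)\{M(\mu_n)+N^{-1}\mathrm{Id}\}^{-1},$$

where $\mu_n$ is the realized design. By Lemma 6.5, the Bayes risk is at least $(1-\delta-o(1))C(G)\sigma^2n^{-1}\log n$.

If all coefficients are at most $n^{-1/2+\delta/4}$ in modulus, then $\sup_G|g|\le2Nn^{-\delta/4}\le L$ for large $n$. The complementary event has prior probability smaller than every negative power of $n$. We may truncate any estimator at $\pm L$, and this event then contributes $o(1/n)$ to its Bayes risk. Letting $\delta\to0$ completes the proof. $\square$

**PROOF OF THEOREM 3.3.** For the domain $\mathcal E_{a_0}$ the space $\mathcal R_N$ consists of polynomials. So the upper bound in (A) was obtained in the last proof.

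Conversely, suppose that a polynomial fit with $N$ coefficients has maximum IMSE $O(n^{-1}\log n)$. Then every $g\in\mathcal A(G,L)$ has squared $L_2$ distance $O(n^{-1}\log n)$ from the fitted space. By (6.12) with $k=0$, this forces $N\ge(1-o(1))(\log n)/(2a_0)$. Lemma 6.5 with $\rho=\omega$ bounds the variance below and proves (A).

The first assertion of (B) follows from Theorem 3.2, because $\mathcal A(G,L)\subset\mathcal A(G',L)$ when $G'\subset G$.

Suppose that $G\ne\mathcal E_{a_0}$. The set $\Theta$ of angles $u$ with $\cosh(a_0+iu)\in\partial G$ is closed and symmetric, and it is not the whole circle. Any cosine polynomial $\Delta(u)$ is the value at $s=a_0$ of a harmonic function

$$\mathcal H(s,u)=c_0s/a_0+\sum_{j\ge1}c_j\sinh js\cos ju.$$

The derivative $\mathcal H_s(0,u)$ is the integral of $\Delta$ against a continuous, strictly positive kernel, the normal derivative of the Poisson kernel of an annulus. Choose $\Delta$ negative on $\Theta$, at least $-2$ everywhere, and with very large integral. Then $\mathcal H_s(0,u)>0$ for all $u$.

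Define a real polynomial $\psi_\epsilon$ fixing $\pm1$, and a number $a_\epsilon$, by

$$\psi_\epsilon(\cosh v)=\cosh v+\epsilon\sinh v\sum_{j\ge1}c_j\sinh jv,\qquad a_\epsilon=a_0+\epsilon c_0.$$

For small $\epsilon>0$ the map $\psi_\epsilon$ is univalent on $\mathcal E_{41a_0}$, so $G'=\psi_\epsilon(\mathcal E_{a_\epsilon})$ is regular. Its boundary points have the form $\cosh(s'+iu')$ with

$$s'=a_0+\epsilon\Delta(u)+O(\epsilon^2),\qquad u'=u+O(\epsilon).$$

For $u$ near $\Theta$ these points lie in $\mathcal E_{a_0}$. For the other $u$ they are near a compact subset of $G$. Hence $G'\subset G$ for small $\epsilon$. The density of $G'$ satisfies, uniformly,

$$\frac{\rho_\epsilon/a_\epsilon}{\omega/a_0}=1-\epsilon\Big(\frac{c_0}{a_0}+\sum_{j\ge1}jc_j\cos ju\Big)+O(\epsilon^2)=1-\epsilon\mathcal H_s(0,u)+O(\epsilon^2)<1.$$

By (3.1), $C(G')<C(\mathcal E_{a_0})$. $\square$

**PROOF OF THEOREM 4.1.** First fix $J$, $L$ and $j\le J$, and let $g\in\mathcal A(G_j,L)$. All estimates below are uniform in $g$.

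The statistic in (4.1) is noncentral chi-square, with $O(\log n)$ degrees of freedom and noncentrality $\delta_i=\sigma^{-2}|(P-P_i)g|^2$. Since $\operatorname{dist}(g,S^{(j)})\le Ln^{-1/2}$, both $\delta_j$ and $|g-Pg|^2$ are $o(1)$. By Chebyshev's inequality, $j$ is accepted with probability tending to one. Every candidate has variance $O(n^{-1}\log n)$. Theorem 3.2 therefore bounds the expected second-stage variance by $(C(G_j)+o(1))\sigma^2n^{-1}\log n$.

Let $B_i$ be the second-stage integrated squared bias when $i$ is selected. Since $G_0\subset G_j$, we have $B_0=O(1/n)$, and $g$ is uniformly within $1/n$ of a polynomial $g^*$ of degree $O(\log n)$.

For $i\ge1$, take $w\in S^{(i)}$ with first-stage values $P_ig$. Apply (6.14) to $g^*-w$ under the designs of both stages, and use $f\le Kh_i\le K^2\omega$. Then (6.15) gives

$$B_i\le K(\delta_i+1)/n_0.$$

If $\delta_i\ge2(\log n)^{3/4}$, Chebyshev's inequality bounds the probability of accepting $i$ by $K(\log n+\delta_i)/\delta_i^2$. In all cases, therefore,

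$$B_i\Pr(i\text{ is accepted})\le K(\log n)^{3/4}/n_0=o(n^{-1}\log n).$$

So for fixed $J$ the maximum IMSE on $\mathcal A(G_j,L)$ is at most $(C(G_j)+o(1))\sigma^2n^{-1}\log n$. Apply this with $L=J$. A diagonal choice of $J_n\to\infty$ then preserves the bound for every $j$ and $L$.

Finally, let $G'\subset G$ be regular, with modulus $a'$ and map $\psi$. Take a rational $a''$ slightly below $a'$. Approximate $\psi$, uniformly on a neighborhood of $\bar{\mathcal E}_{40a''}$, by polynomials with rational coefficients that fix $\pm1$. A close enough approximation is univalent on $\mathcal E_{40a''}$. It defines a listed domain $G_j\subset G'$ with $C(G_j)$ as near to $C(G')$ as we wish. Taking the infimum over $G'$ gives the bound with $C^*(G)$. The remaining assertions follow from (3.4) and Theorems 3.1 and 3.3. $\square$
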